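# Existence and simplicity of optimal laser paths in a steady-state model of additive manufacturing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether there is a best path along which a laser can melt a given region of a powder bed, when length, curvature and self-contact are not penalized. The laser is modeled as a steady line source, and the target is a $C^{1,1}$ domain which is large compared with the diffusion length. The answer is governed by an explicit threshold on the power. Above it, every target whose boundary is not real-analytic has an optimal path, and every optimal path is a real-analytic open curve without self-intersection. Both assumptions are needed: a disc may have no optimal path, and the statement fails at every power below the threshold. The proof shows that a relaxed minimizer is a geodesic for a degenerate metric given by the adjoint state, and that such a geodesic cannot be optimal if it reaches a degenerate zero of this state.

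## 1. Introduction

In powder bed additive manufacturing, each layer of a part is built by moving a heat source along a curve, so as to melt a prescribed region and nothing else. Boissier, Allaire and Tournier [3] proposed to design this curve by shape optimization, using a steady-state model in which it acts as a line source. Dapogny [7, §5.3] recently took up this model as an application of a tracking method for open curves, with an objective that measures only the melting defect. No length constraint is needed in those computations. However, the curves tend to intersect themselves, and a penalty is added to keep their strands apart.

These observations raise a question: *does the unpenalized problem have a solution among simple curves?* There is good reason to doubt it. A curve that oscillates finely, or doubles back, imitates a source of higher intensity, and the objective does not charge for this. One would expect minimizing sequences to develop a microstructure.

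To our knowledge, the question has not been addressed. The work [3] derives shape derivatives and algorithms, and [1] treats a time-dependent control problem with a Gaussian spot. The closest results concern other functionals. Chambolle, Duval and Machado [4] approximate a measure in Wasserstein distance by a uniform measure on a connected set, and they obtain existence by showing that relaxed minimizers carry no excess density. Lu and Slepčev [12], and Delattre and Fischer [8], prove the injectivity of optimal planar curves for average-distance functionals; see also [5] about optimal compliance networks. In these four works, a length penalty or constraint gives the curve a positive line tension. Here, the only tension is the adjoint state, which vanishes at the endpoints of the path and could a priori vanish all along it.

We prove that the answer is nevertheless positive for large $C^{1,1}$ targets with non-analytic boundary, as soon as the power exceeds the heat flux lost through a straight edge held at the melting temperature. We also prove that this threshold is sharp.

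The plan of relaxing the problem and then excluding excess density follows [4], and the reversal of a loop in Section 3.3 is borrowed from [12]. Geodesics issued from a regular zero of a conformal factor are classical in the study of brake orbits [9]. The use of Hardy's inequality to produce infinitely many unstable directions at a singularity is familiar from collisions in celestial mechanics [2]. We combine such directions so that their effect on the distant temperature cancels.

Section 2 presents the model and the results. Section 3 describes the optimal paths that stay in the correctly melted region, for an arbitrary target. Section 4 proves the existence theorem, and Section 5 shows that its assumptions are needed. Section 6 lists some open questions. Two appendices contain standard facts from potential theory and the relaxation of the problem.

## 2. Setting of the problem and main results

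This section recalls the model of [3, 7], introduces its relaxed version, and states the results.

### 2.1. Description of the physical model

Let $D_0\subset\mathbb R^2$ be bounded, open and convex, and let the target $\Omega_0\Subset D_0$ be open and nonempty. A path $\Gamma$ induces the temperature $u$ given by
$$-\gamma\Delta u+\beta(u-u_0)=q\,\delta_\Gamma\ \text{ in }D_0,\qquad \partial_nu=0\ \text{ on }\partial D_0,$$
where $\gamma,\beta,q>0$ and $\delta_\Gamma$ is the length measure on $\Gamma$. The powder melts at the temperature $u_{\rm pc}>u_0$. We set
$$R=\sqrt{\beta/\gamma},\qquad Q=\frac{q}{\sqrt{\gamma\beta}\,(u_{\rm pc}-u_0)},\qquad D=RD_0,\qquad \Omega=R\,\Omega_0 .$$
We dilate space by $R$ and normalize the temperature so that $u_0=0$ and $u_{\rm pc}=1$. Then $u=QG\delta_\Gamma$, where $G$ is the inverse of $L=-\Delta+1$ in $D$ with Neumann conditions. Up to a constant factor, the objective of [7] is
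$$J(\Gamma)=\int_\Omega (1-u)_+^2\,dx+\int_{D\setminus\Omega}(u-1)_+^2\,dx. \tag{2.1}$$
An *arc* is the image of an injective, unit-speed $C^2$ map $[0,T]\to D$. We write $J_*$ for the infimum of $J$ over all arcs.

### 2.2. Generalized paths

A *generalized path* is a $1$-Lipschitz map $c:[0,T]\to\overline D$, with arbitrary $T\ge0$. It may slow down, stop, cross itself or retrace its steps. Its image is denoted by $\Gamma_c$, and its occupation measure $\mu_c$ is defined by $\int\varphi\,d\mu_c=\int_0^T\varphi(c(t))\,dt$. We define $J(c)$ by (2.1), where $u=QG\mu_c$ is identified with its lower semicontinuous representative in $D$. The next lemma is proved in Appendix B.

**Lemma 2.1.**

*(i) The minimum of $J$ over generalized paths exists and equals $J_*$. Along a subsequence, the durations of any minimizing sequence converge, and the paths, rescaled to $[0,1]$, converge uniformly to a minimizer.*

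*(ii) If a finite measure satisfies $\mu\ge\mu_c$ and $\mu\ll\mu_c$, it is the occupation measure of a generalized path.*

To a generalized path we attach its open *melted region* $M=\{u>1\}$ and its *adjoint state*
$$P=Gf,\qquad f=2(u-1)\mathbf 1_{M\triangle\Omega}.$$
This is the opposite of the adjoint state in [7]. Note that $f\le0$ in $\Omega$, that $f\ge0$ in $M$ and outside $\Omega$, and that $J=\frac14\int_D f^2$.

### 2.3. Statement of the results

Below, "$R$ large" means that $R$ exceeds a number depending only on $D_0$, $\Omega_0$ and $Q$.

**Theorem 2.2.** *Let $\Omega_0$ be connected and of class $C^{1,1}$, let $Q>1$, and let $R$ be large.*

*(i) If $J_*>0$, every optimal generalized path is injective, real-analytic on $[0,T]$, of unit speed, and contained in $\Omega$. In particular, $J_*$ is attained by an arc.*

*(ii) If $\partial\Omega_0$ is not real-analytic, then $J_*>0$.*

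Neither the positivity of $J_*$ nor the condition on $Q$ can be dropped.

**Theorem 2.3.** *For $R$ large, the following hold.*

*(i) If $Q>1$ and $D_0$, $\Omega_0$ are concentric discs, then $J_*=0$ and no arc is optimal.*

*(ii) Let $0<Q<1$, and let $\Omega_0$ be a simply connected $C^{1,1}$ domain whose boundary contains a line segment. Then $J_*=0$. If, in addition, some piece of $\partial\Omega_0$ is nowhere of class $C^2$, no arc is optimal.*

For a square with corners rounded by circular arcs, for instance, the optimal defect is zero when $Q<1$. When $Q>1$, it is positive and is attained by a simple analytic curve.

The core of the proof is a dichotomy which holds for every open target and all $Q,R>0$.

**Theorem 2.4.** *Let $c$ be an optimal generalized path whose image lies in a connected component $U$ of $\Omega\cap M$. Then either $P\equiv0$ in $U$, or $c$ is an injective, unit-speed, real-analytic curve on $[0,T]$. In the latter case, $P(c)>0$ on $(0,T)$, both endpoints satisfy $P=0$ and $\nabla P\neq0$, and*
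$$\big(P(c)\,c'\big)'=\nabla P(c). \tag{2.2}$$

**Remark 2.5.** The parameters of [7] give $Q\approx4.04$, above the threshold. Theorem 2.2 does not cover that experiment itself, since its square target has corners and our bound on $R$ is not explicit. We also give no lower bound on the distance between strands, so a penalty may remain useful in practice.

## 3. Structure of the optimal paths inside the melted region

This section proves Theorem 2.4. Under its assumptions $T>0$, and $P$ solves $LP=0$ in $U$, where it is therefore analytic.

### 3.1. First-order optimality conditions

Fix an open set $V$ with $\Gamma_c\subset V\Subset U$. Let $\tilde c$ be a generalized path in $V$ such that $\mu_{\tilde c}$ is weakly close to $\mu_c$. Its temperature still exceeds $1$ on $\overline V$. Indeed, by monotone convergence and compactness, the inequality $u>1$ on $\overline V$ survives a truncation of the kernel $G(x,y)$ at a high level, and truncated potentials converge uniformly when the measures converge weakly.

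The integrand of (2.1) thus vanishes on $V$ for both paths. Elsewhere, its derivative with respect to $u$ is $2$-Lipschitz. Writing $\nu=\mu_{\tilde c}-\mu_c$, the optimality of $c$ gives
$$0\le\int P\,d\nu+Q\Big\|\int\Phi\,d\nu\Big\|^2,\qquad \Phi(y):=G(\cdot,y)|_{D\setminus V}. \tag{3.1}$$
The norm is that of $L^2(D\setminus V)$. By interior estimates, $\Phi$ is a smooth map from $V$ into this space, and $L\Phi=0$.

**Lemma 3.1.** *Let $\xi(t)=\int_0^t\nabla P(c(s))\,ds$. Then $\xi(T)=0$, $P(c)=|\xi|$, and $P(c)c'=\xi$ almost everywhere.*

*Proof.* Apply (3.1) to $c+\varepsilon(\hat c-c)$, where $\hat c:[0,T]\to\mathbb R^2$ is any $1$-Lipschitz map. The quadratic term is $O(\varepsilon^2)$, so
$$\int_0^T\nabla P(c)\cdot(\hat c-c)\,dt\ge0.$$
Translations give $\xi(T)=0$. Integration by parts then gives $\int\xi\cdot c'\ge\int\xi\cdot\hat c'$, whence $c'=\xi/|\xi|$ a.e. on $\{\xi\ne0\}$.

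On this set, $|\xi|'=\nabla P(c)\cdot c'$. Almost everywhere on $\{\xi=0\}$ we have $\nabla P(c)=\xi'=0$, so the identity holds there too. Thus $P(c)-|\xi|$ is constant. Finally, waiting for a time $\varepsilon$ at $c(0)$, or deleting $c|_{[0,\varepsilon]}$, shows by (3.1) that $P(c(0))=0$. ∎

We call *excursion* a connected component of $\{t:P(c(t))>0\}$. On each excursion, $c$ is an analytic unit-speed solution of (2.2). All these conclusions also hold for any other path with the same occupation measure, since it is optimal and has the same adjoint state.

### 3.2. Instability at the degenerate zeros of the adjoint state

**Proposition 3.2.** *If $P\not\equiv0$ in $U$, there is at least one excursion, and $\nabla P\ne0$ at both ends of every excursion.*

*Proof.* At a point of $U$ where $P$ and $\nabla P$ vanish, the first nonzero Taylor term of $P$ is harmonic. In suitable polar coordinates,
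$$P=a_0r^k\cos k\theta+O(r^{k+1}),\qquad \nabla P=a_0k\,r^{k-1}\big(e^{-i(k-1)\theta}+O(r)\big), \tag{3.2}$$
with $a_0>0$ and $k\ge2$. In particular, such points are isolated.

*Step 1: We show that there is an excursion.*

Otherwise $\xi\equiv0$, so $P$ and $\nabla P$ vanish on $\Gamma_c$. Then $\Gamma_c$ is a point, say $\mu_c=T\delta_0$. Let $\omega_1,\dots,\omega_k$ be the unit vectors for which $\cos k\theta=-1$, let $I_n$ denote the modified Bessel functions, and set
$$\nu=2\sum_{j=1}^k\int_0^\varepsilon\big(\delta_{s\omega_j}-I_0(s)\delta_0\big)\,ds .$$
For small $\varepsilon$, $\mu_c+\nu$ is the measure of a path which runs back and forth along $k$ segments and then waits at $0$.

Expand a solution of $L\varphi=0$ in the modes $I_{|n|}(r)e^{in\theta}$. Summation over the $\omega_j$ cancels the modes $0<|n|<k$, and the Dirac mass at $0$ cancels the mode $n=0$. Hence $\|\int\Phi\,d\nu\|^2=O(\varepsilon^{2k+2})$. But $\int P\,d\nu\sim-\frac{2ka_0}{k+1}\varepsilon^{k+1}$, which contradicts (3.1).

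*Step 2: We describe an excursion issued from a degenerate zero.*

Suppose that an excursion has such an end. After shifting and possibly reversing time, $c(0)=0$, (3.2) holds, and for small $s>0$,
$$g(s):=P(c(s))>0,\qquad g(s)c'(s)=\int_0^s\nabla P(c).$$
By continuity, after a rotation by a multiple of $2\pi/k$, the polar angle of $c(s)$ satisfies $|\theta|\le\frac\pi{2k}+o(1)$.

Since $(k-1)\frac{\pi}{2k}<\frac\pi2$, the vectors $\nabla P(c(s))$ lie in a fixed convex cone around $e_1$ of half-angle less than $\pi/2$. So does their integral, and hence so does $c'$. It follows that $|c(s)|\asymp s$, and then that $g(s)\ge\int_0^s\partial_1P(c)\gtrsim s^k$.

Write $c''=\kappa n$, where $n$ is the unit normal. By (2.2), $g\kappa=\partial_nP$. Together with (3.2), this gives
$$g\asymp s^k,\qquad |g'|\lesssim s^{k-1},\qquad |\kappa|\lesssim s^{-1}. \tag{3.3}$$

*Step 3: We find unstable directions at every small scale.*

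Let $h$ be smooth, with compact support in the range of $s>0$ where (3.3) holds. Replace this piece of the path by $c+\tau hn$, travelled at unit speed, and let $\nu_\tau$ be the change in the measure. The length element is $1-\tau\kappa h+\frac{\tau^2}2h'^2+O(\tau^3)$. Thus
$$\int\varphi\,d\nu_\tau=\tau\Lambda_h(\varphi)+O(\tau^2),\qquad\Lambda_h(\varphi):=\int(\partial_n\varphi-\kappa\varphi)h\,ds.$$
We have $\Lambda_h(P)=0$, and $\int P\,d\nu_\tau=\frac{\tau^2}2\mathcal I(h)+O(\tau^3)$, where
$$\mathcal I(h)=\int\Big(gh'^2+\big(\nabla^2P(n,n)-2g\kappa^2\big)h^2\Big)ds.$$
Therefore (3.1) implies
$$\mathcal I(h)+2Q\|\Lambda_h(\Phi)\|^2\ge0. \tag{3.4}$$

From $\Delta P=P$ and $g''=\nabla^2P(c',c')+g\kappa^2$, we get $\nabla^2P(n,n)=g-g''+g\kappa^2$. Dropping the term $-g\kappa^2h^2$ and integrating by parts gives
$$\mathcal I(h)\le\int\big(gh'^2+2g'hh'+gh^2\big)\,ds .$$
Set $t=\log s$, $h=(s/g)^{1/2}\chi(t)$ and $a=sg'/g$. With a dot denoting $d/dt$, the right-hand side equals
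$$\int\Big(\dot\chi^2+(1+a)\chi\dot\chi+\big(F(a)+s^2\big)\chi^2\Big)dt,\qquad F(a)=\tfrac14(1-a)(1+3a).$$
The function $F$ is concave and $F(k)\le-\frac74$, so $F(a)\le-\frac74+F'(k)(a-k)$. By (3.3), $a$ is bounded, and $a-k$ is the $t$-derivative of the bounded function $\log(g/s^k)$. Another integration by parts and Young's inequality give
$$\mathcal I(h)\le\int\big(C\dot\chi^2-\tfrac32\chi^2\big)\,dt \tag{3.5}$$
whenever $h$ is supported close enough to $s=0$.

*Step 4: We cancel the effect of these directions on the distant temperature.*

By stretching a bump function, choose $\chi_0\in C_c^\infty(-S,0)$ with $\int\chi_0^2=1$ and $C\int\dot\chi_0^2\le\frac12$. Let $N=k(k+1)/2$ be the dimension of the space of polynomials of degree less than $k$, and consider
$$\chi(t)=\sum_{i=0}^Nb_i\,\chi_0(t-\log\varepsilon+iS),\qquad\sum_{i=0}^N b_i^2=1.$$
The supports are disjoint, so (3.5) gives $\mathcal I(h)\le-1$.

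As there are $N+1$ coefficients, we may choose them so that $\Lambda_h$ vanishes on all polynomials of degree less than $k$. Subtracting from $\Phi$ its Taylor polynomial at $0$ and using (3.3), we obtain
$$\|\Lambda_h(\Phi)\|\lesssim\int_0^\varepsilon s^{k-1}|h|\,ds\lesssim\int_0^\varepsilon s^{(k-1)/2}\,ds.$$
This tends to $0$ with $\varepsilon$, which contradicts (3.4). ∎

### 3.3. End of the proof of Theorem 2.4

Assume that $P\not\equiv0$ in $U$.

*Step 1: We show that $c$ runs back and forth along one analytic curve.*

Measure time from an end $x_0$ of an excursion. By Lemma 3.1,
$$c(s)=x_0+\int_0^s\mathcal N\Big(\int_0^1\nabla P(c(\sigma\tau))\,d\tau\Big)d\sigma,\qquad\mathcal N(v)=\frac v{\sqrt{v\cdot v}}.$$
Since $\nabla P(x_0)\ne0$, for small $\varepsilon$ the right-hand side is a contraction on continuous maps from $[0,\varepsilon]$ into a small closed ball around $x_0$. It is also a contraction on holomorphic maps from $\{|s|<\varepsilon\}$ into a small complex ball. The solution is therefore unique, and analytic up to $s=0$. Uniqueness extends to the whole excursion by (2.2).

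Each end of an excursion is a simple zero of $\xi$. If it lies in $(0,T)$, it is thus also an end of a second excursion, which retraces the first by uniqueness. Consequently, $c$ consists of $m\ge1$ traversals, in alternating directions, of one analytic curve $c_0:[0,\ell]\to U$.

*Step 2: We prove that $m=1$.*

The path $c$ is not closed. Otherwise, we could start it at a point where $P>0$ without changing $\mu_c$, contradicting Lemma 3.1. Hence $m$ is odd.

Suppose that $m\ge3$, and fix $0<a<a+\varepsilon<\ell$. Replace the first three traversals by the itinerary
$$0\to a\to0\to\ell\to a+\varepsilon\to\ell.$$
This removes two copies of $c_0|_{[a,a+\varepsilon]}$. The right-hand side of (3.1) equals $-2\varepsilon P(c_0(a))+O(\varepsilon^2)$, which is negative for small $\varepsilon$. So $m=1$.

*Step 3: We prove that $c$ is injective.*

Suppose that $c(t_0)=c(t_1)$ with $t_0<t_1$. Since $P(c)$ vanishes only at $0$ and $T$, and $c$ is not closed, both times lie in $(0,T)$.

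Reversing the loop $c|_{[t_0,t_1]}$ preserves $\mu_c$. The new path is therefore $C^1$ at $t_0$, that is, $c'(t_0)=-c'(t_1)$. By uniqueness for (2.2), $c(t)=c(t_0+t_1-t)$ on $[t_0,t_1]$. Then $c'$ vanishes at the midpoint, which is impossible for a unit-speed curve. ∎

## 4. Existence of an optimal path above the critical power

This section proves Theorem 2.2. We check that Theorem 2.4 applies, and then exclude its degenerate alternative.

Throughout, $\Omega_0$ is connected and $C^{1,1}$, and $d$ is the signed distance to $\partial\Omega$, **positive inside** $\Omega$. In a collar of width proportional to $R$, it satisfies $|\Delta d|\le C_1/R$.

Along a sequence $R\to\infty$, a *boundary frame* is a choice of orthonormal coordinates centered at a point of $\partial\Omega$, with outer normal $e_2$. In such frames, $d\to-x_2$ in $C^1_{\rm loc}$ and $D$ exhausts the plane.

### 4.1. Construction of a nearly perfect path

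**Lemma 4.1.** *Let $Q>0$, let $R$ be large, and set $\ell=10\log R$. There are a closed unit-speed path in $\{d\ge\ell\}$ which covers $\{d=\ell\}$, with occupation measure $\mu_0$, and a finite measure $\mu_1$ with $2\mu_0\le\mu_1\ll\mu_0$, such that $u_1=QG\mu_1$ satisfies*
$$u_1=e^d\big(1+O(\ell/R)\big)+O(R^{-2})\quad\text{on }\{|d|\le\ell/2\},$$
*as well as $u_1\ge2$ on $\{d\ge1\}$ and $u_1\le1$ on $\{d\le-1\}$. In particular, $J_*=O(\ell^2/R)\to0$.*

*Proof.* Let $\sigma$ be the length measure on $\{d=\ell\}$. Set $s=|d-\ell|$, $b=\sqrt R$ and $\lambda_\pm=1\pm C_1/R$, and consider
$$v_-=\frac{(e^{-\lambda_+s}-e^{-\lambda_+b})_+}{\lambda_+},\qquad v_+=\frac{\cosh\big(\lambda_-(b-s)_+\big)}{\lambda_-\sinh(\lambda_-b)}.$$
Both functions are constant near $\partial D$. The bound on $\Delta d$ gives $Lv_-\le2\sigma\le Lv_+$, so that $v_-\le2G\sigma\le v_+$.

Hence $2e^\ell G\sigma=e^d(1+O(\ell/R))$ on $\{|d|\le\ell/2\}$. Since $v_\pm$ are nonincreasing in $s$, we also have $2e^\ell G\sigma\le\frac12$ on $\{d\le-1\}$ and $2e^\ell G\sigma\ge2$ on $\{1\le d\le\ell\}$.

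Any two points of $\{d\ge\ell\}$ can be joined within this set by a path of length $O(R)$. So it contains a closed path of length $O(R^3)$ which covers $\{d=\ell\}$ and passes within distance $1$ of each of its points. Let $\mu_0$ be the occupation measure of this path.

By (A.1), there is a constant $A\ge2$, independent of $R$, such that $AQG\mu_0\ge2$ on $\{d\ge\ell\}$. Again by (A.1), $G\mu_0=O(R^3e^{-\ell/2})=O(R^{-2})$ on $\{d\le\ell/2\}$. The measure $\mu_1=A\mu_0+2Q^{-1}e^\ell\sigma$ thus has the stated properties.

It is an occupation measure by Lemma 2.1(ii). Only the strip $\{|d|\le1\}$, of area $O(R)$, contributes to its defect. ∎

### 4.2. Location of the optimal paths

**Proposition 4.2.** *Let $Q>1$. There is $d_0\in(0,1)$ such that, for $R$ large, every optimal generalized path satisfies $\Gamma_c\subset\{d\ge d_0\}\cap M$. Moreover, in any boundary frame, the optimal temperatures converge to $e^{-x_2}$ locally uniformly in $\{x_2>-d_0\}$.*

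*Proof.* Consider optimal paths along a sequence $R\to\infty$. Their defects tend to $0$. Their durations tend to infinity, since $QT=\int_Du\ge|\Omega|-(|\Omega|J_*)^{1/2}$.

*Step 1: We pass to the limit in a boundary frame.*

The functions $u$ are nonnegative supersolutions, and they are bounded in $L^2$ on a ball of the upper half-plane. By Appendix A, a subsequence converges in $L^1_{\rm loc}$ to a lower semicontinuous function $\bar u\ge0$, with $L\bar u=Q\bar\mu\ge0$.

Since $J_*\to0$, we have $\bar u\ge1$ on $\{x_2<0\}$ and $\bar u\le1$ on $\{x_2\ge0\}$. These inequalities hold everywhere, by the mean value inequality and by lower semicontinuity respectively. The minimum principle in $\{x_2>-\eta\}$, followed by $\eta\to0$, gives
$$\bar u\ge\min(1,e^{-x_2}). \tag{4.1}$$

Let $x$ lie on the line $\{x_2=0\}$. By (4.1), the mean of $\bar u$ on $\partial B_r(x)$ is at least $1-r/\pi$. Comparing with (A.2), we find
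$$Q\int_0^r\frac{\bar\mu(B_s(x))}s\,ds\le2r+Cr^2,\qquad r\le1. \tag{4.2}$$

*Step 2: We show that the paths stay away from $\partial\Omega$.*

Suppose that $\operatorname{dist}(\Gamma_c,\partial\Omega)\to0$, and center the frames at nearest points. Up to a subsequence and to a shift or reversal of time, pieces of the paths converge to a $1$-Lipschitz map $\bar c:[0,1]\to\mathbb R^2$, with $\bar c(0)=0$ and $\bar\mu\ge\mu_{\bar c}$.

Suppose that $|\bar c_2(t)|\le\varepsilon t$ for some $0<t\le\frac12$, and let $x$ be the projection of $\bar c(t)$ on the line. Then $\bar\mu(B_s(x))\ge2(s-\varepsilon t)$ for $\varepsilon t<s<t$. Inequality (4.2) with $r=t$ gives
$$Q(1-\varepsilon+\varepsilon\log\varepsilon)\le1+Ct.$$
Since $Q>1$, this is false when $\varepsilon$ and $t$ are small. So there are $\varepsilon>0$ and $0<t_0\le\frac12$ such that $|\bar c_2(t)|>\varepsilon t$ on $(0,t_0]$. In particular, this piece of $\bar c$ stays in one open half-plane $H$.

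By (4.1), $\bar u-e^{-|x_2|}$ is nonnegative. It is a supersolution in $H$, so it dominates there the Dirichlet Green potential of $Q\bar\mu$. For $x\in H$ with $|x|=r<t_0$, (A.3) yields
$$\bar u(x)-e^{-|x_2|}\gtrsim\int_r^{t_0}\frac{|x_2|\,\varepsilon t}{(2t)^2}\,dt\gtrsim|x_2|\log\frac{t_0}r .$$
The mean of $\bar u$ on $\partial B_r(0)$ is therefore at least $1-r+\eta r\log(t_0/r)$, for some $\eta>0$. By (A.2), it is at most $1+Cr^2$. This is a contradiction for small $r$.

Hence there is $d_0\in(0,1)$ such that $\operatorname{dist}(\Gamma_c,\partial\Omega)\ge d_0$ for all large $R$ and all optimal paths.

*Step 3: We show that the paths lie in $\Omega$, and we identify the limit.*

In any frame, the convergence is now locally uniform in $\{|x_2|<d_0\}$, and $\bar u=1$ on the line. So $u\le2$ on $\partial\Omega$ for $R$ large.

If $\Gamma_c$ lay outside $\Omega$, we would have $Lu=0$ and $u\le2$ in $\Omega$. Comparison with a multiple of $I_0$ in an inscribed disc of radius proportional to $R$ would then give $u\le\frac12$ on a unit disc of $\Omega$. This contradicts $J_*\to0$. Since $\Gamma_c$ is connected, it lies in $\{d\ge d_0\}$.

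Every limit $\bar u$ thus solves $L\bar u=0$ in $\{x_2>-d_0\}$, equals $1$ on the line, and is bounded above it. By uniqueness and analytic continuation, $\bar u=e^{-x_2}$ in $\{x_2>-d_0\}$.

*Step 4: We show that the paths lie in $M$.*

Suppose that $x\in\Gamma_c$ and $u(x)\le1$. Since $T\ge2$, we have $\mu_c(B_s(x))\ge s$ for $s\le1$. By (A.2), the mean of $u$ on $\partial B_r(x)$ is at most $1-\frac{Qr}{4\pi}$ for $r\le r_0$, where $r_0\in(0,d_0]$ does not depend on $R$. By Jensen's inequality,
$$J_*\ge\int_0^{r_0}2\pi r\Big(\frac{Qr}{4\pi}\Big)^2dr,$$
which is false for $R$ large. ∎

### 4.3. End of the proof of Theorem 2.2

Let $c$ be optimal and $R$ be large. Proposition 4.2 and interior estimates describe $u$ in the collar $\mathcal C=\{|d|\le d_0/2\}$. It is analytic there, with positive derivative along the inward normals. It exceeds $1$ on the inner edge, and it is less than $1$ on the outer edge. Moreover, $\mathcal C\cap\{u=1\}$ lies within distance $o(1)$ of $\partial\Omega$.

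If $J_*=0$, then $u=1$ on $\partial\Omega$. As $\nabla u\neq0$ there, $\partial\Omega$ is analytic. This proves (ii).

To prove (i), by Theorem 2.4 it suffices to show that $P\equiv0$ in $U$ implies $J_*=0$. So assume that $P\equiv0$ in $U$.

*Step 1: We prove that $U=\Omega\cap M$.*

The maximum principle gives $u<1$ on $\{d\le-d_0/2\}$, so $M\Subset D$. Every component of $M$ meets $\Gamma_c$: otherwise $u$ would be subharmonic in it, with boundary values $1$. Hence $M$ is connected.

A path in $M$ can be pushed along the inward normals of $\mathcal C$ into $\{d\ge d_0/2\}$ without leaving $M$. Therefore $\Omega\cap M$ is connected too.

*Step 2: We prove that $P=0$ on $\{d\ge d_0/2\}$.*

By Step 1, $P$ vanishes near $\{d=d_0/2\}$. Since $Le^{x_1}=0$, Green's formula gives $\int_{\{d>d_0/2\}}fe^{x_1}\,dx=0$. As $f\le0$ in $\Omega$, we get $f=0$, and then $P=0$, on this set.

*Step 3: We prove that $P\ge0$ in $\Omega$.*

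Only the points of $(\Omega\cap\mathcal C)\setminus M$ remain, and they lie within distance $o(1)$ of $\partial\Omega$. We work in a boundary frame.

By interior analytic estimates, $u\to e^{-x_2}$ uniformly on a fixed complex neighborhood of $0$. So $x_1$ and $s=1-u$ form analytic coordinates near $0$, with bounds independent of $R$ and of the frame. The Cauchy–Kovalevskaya theorem provides a solution to
$$Lp=-2s,\qquad p=\partial_sp=0\ \text{ on }\{s=0\}.$$
Its domain and its bounds depend only on those of the holomorphic extensions of the coefficients [11, §9.4], so they are uniform as well. The equation gives
$$p=\frac{s^3}{3|\nabla u|^2}+O(s^4).$$
Hence there is a square $\mathcal S=(-\rho,\rho)^2$, of fixed size, in which $p\ge0$ wherever $s\ge0$.

In $\Omega\cap\mathcal S$, we have $f=-2s\mathbf 1_{\{s>0\}}=L(p\mathbf 1_{\{s>0\}})$. The function $P-p\mathbf 1_{\{s>0\}}$ is therefore analytic in this connected set. It vanishes on the nonempty open subset $U\cap\mathcal S$, so it vanishes identically. Thus $P\ge0$ in $\Omega\cap\mathcal S$, and these squares cover the remaining points.

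*Step 4: We conclude by the maximum principle.*

Since $LP=f\ge0$ outside $\Omega$, Step 3 implies that $P\ge0$ in $D$. In the connected set $M$, the function $P$ is a nonnegative supersolution which vanishes in $U$. So $P\equiv0$ and $f=0$ in $M$.

Then $f\le0$ in $D$, whence $P\le0$. It follows that $P\equiv0$, $f=0$ and $J_*=0$. ∎

## 5. Two situations without an optimal path

This section proves Theorem 2.3.

### 5.1. The case of a disc

Let $D$ and $\Omega$ be discs centered at $0$. The function $G\delta_0$ is radial. It is strictly decreasing, as one sees by integrating its equation over $D\setminus B_r$. For a suitable $T$, the temperature $v=QTG\delta_0$ of a motionless path thus equals $1$ on $\partial\Omega$ and has no defect. So $J_*=0$.

Suppose that an arc $\Gamma$ has no defect. It lies in $\Omega$ by Proposition 4.2, and its temperature equals $1$ on $\partial\Omega$. This temperature therefore coincides with $v$ outside $\Omega$. By analytic continuation, it does so in the connected set $D\setminus(\Gamma\cup\{0\})$, hence almost everywhere. This gives $\delta_\Gamma=T\delta_0$, which is absurd. ∎

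### 5.2. Exact melting below the critical power

Let $Q<1$. The idea is to supply slightly more than half of the heat from deep inside the target, and the rest from a slow pass along its contour. The two parts are connected under the flat side, where the contour can be moved inward.

*Step 1: We construct a source with the right exterior temperature.*

Fix $\alpha\in(\frac12,1)$ with $2(1-\alpha)>Q$. Let $b>1$ be a constant to be chosen below. Take coordinates in which $\Omega$ coincides with $\{x_2<0\}$ in a square $(-aR,aR)^2\subset D$.

Let $u^*$ solve $Lu^*=0$ in $D\setminus\overline\Omega$, with $u^*=1$ on $\partial\Omega$ and Neumann conditions on $\partial D$. Then $0\le u^*\le1$. By odd reflection of $u^*-e^{-x_2}$, the function $u^*$ extends as a solution to the whole square.

Let $\zeta\in C_c^\infty((-a,a);[0,1])$ equal $1$ near $0$, and set
$$\Omega'=\Omega\setminus\{|x_1|<aR,\ -b\zeta(x_1/R)\le x_2<0\}.$$
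Let $\nu$ be twice the length measure on the union of the unit circle centered at $(0,-b-1)$ and of the segment from $(0,-b-2)$ to $(0,-\ell)$. This set joins $\partial\Omega'$ to the path of Lemma 4.1.

Let $\nu'$ be obtained from $\nu$ by replacing the circle with a mass $4\pi I_0(1)$ at its center. By the mean value property, $G\nu=G\nu'$ outside $\Omega'$.

Define $\phi=u^*-\alpha u_1-QG\nu'$ in $D\setminus\Omega'$, and extend it continuously so that $L\phi=0$ in $\Omega'$. Then $\phi=G(\rho\,\delta_{\partial\Omega'})$, where the density $\rho$ is given by the jump of the normal derivative of $\phi$. The temperature of the source
$$\mu=Q^{-1}\rho\,\delta_{\partial\Omega'}+\nu+\alpha\mu_1$$
is $u=\phi+QG\nu+\alpha u_1$. It equals $u^*$ outside $\Omega'$.

*Step 2: We check that $\mu$ is an occupation measure.*

In any boundary frame, along a subsequence, $\Omega'$ converges to $\{x_2<-\eta\}$ for some $\eta\in[0,b]$. Both $u^*$ and $u_1$ converge to $e^{-x_2}$, and $QG\nu'$ converges to some function $\psi$.

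By (A.1), $\psi=0$ unless the frames remain at bounded distance from the origin. In that case $\eta=b$, and $|\psi|+|\nabla\psi|\le C_0$ on $\{x_2\ge-b\}$, where $C_0$ is an absolute constant. We choose $b$ such that $(1-\alpha)e^b>C_0+1$.

The functions $\phi$ are uniformly bounded. By $W^{2,p}$ estimates up to $C^{1,1}$ boundaries [10, Theorem 9.13], they converge in $C^1$ on each side of $\partial\Omega'$. Above the line $\{x_2=-\eta\}$, the limit is $(1-\alpha)e^{-x_2}-\psi$. Below it, the limit is the even reflection of this function, by uniqueness of bounded solutions in a half-plane. On $\partial\Omega'$, we thus have
$$\phi\to(1-\alpha)e^\eta-\psi>0,\qquad \rho\to2\big((1-\alpha)e^\eta+\partial_2\psi\big)>Q.$$
As the frames are arbitrary, $\phi>0$ and $\rho\ge Q$ on all of $\partial\Omega'$ for $R$ large.

Now travel at unit speed once around $\partial\Omega'$, one and a half times around the circle, down the segment, and along the closed path of Lemma 4.1. The resulting path $c$ satisfies $\mu_c\le\mu\ll\mu_c$, so Lemma 2.1(ii) applies.

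*Step 3: We check that the defect is zero.*

Outside $\Omega$, we have $u=u^*\le1$. In $\Omega'\cap\{d\ge1\}$, we have $u\ge\alpha u_1\ge1$, because $\phi>0$ in $\Omega'$.

In the rest of $\Omega$, the inward normal derivative of $u$ is positive for $R$ large. Indeed, its limit is $e^d$ at points outside $\Omega'$. At points of $\Omega'\cap\{d\le1\}$, we have $\eta\le1<b$, so the frames are far from the support of $\nu$. The limit is then
$$\alpha e^d-(1-\alpha)e^{2\eta-d}\ge2\alpha-1>0 .$$
Since $u=1$ on $\partial\Omega$, it follows that $u\ge1$ in $\Omega$. Hence $J_*=0$.

*Step 4: We prove the last assertion.*

Let $\Gamma$ be an arc without defect. Near a piece of $\partial\Omega$ which avoids $\Gamma$, the temperature is analytic, and it equals $1$ on this piece.

If $\nabla u\ne0$ somewhere on the piece, the boundary is analytic near that point. Otherwise, since $\Delta u=1$ on the piece, a part of it lies in a regular level set of $\partial_1u$ or of $\partial_2u$, and is again analytic.

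A piece of $\partial\Omega$ which is nowhere $C^2$ must therefore be contained in $\Gamma$. This is impossible, since $\Gamma$ is $C^2$. ∎

## 6. Conclusion and perspectives

Above the power $q=\sqrt{\gamma\beta}\,(u_{\rm pc}-u_0)$, the melting defect alone selects a simple analytic curve for every large connected $C^{1,1}$ target with non-analytic boundary. Allowing the laser to slow down, stop or cross its own track brings no improvement. Below this power, the statement is false.

Several questions remain open:

- The critical case $Q=1$ is not treated.
- For targets with corners, Theorem 2.4 still holds, but we do not know that optimal paths stay inside the target.
- We have no estimate of the length of an optimal path, or of the distance between its strands. The latter would tell which mesh size allows a body-fitted computation to do without a self-contact penalty.

## Appendix A. A few facts from potential theory

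This appendix collects the properties of $L$ used above.

*The Green function.* Since $D$ is convex, $G$ maps $L^2(D)$ boundedly into $H^2(D)$ [6, Theorem 3.2.1.3], hence compactly into $C(\overline D)$. By duality, $G$ maps weakly convergent sequences of measures on $\overline D$ to strongly convergent sequences in $L^2(D)$. Also, $\int_DG\mu=\mu(\overline D)$.

Let $G_0(x)=\frac1{2\pi}K_0(|x|)$ be the fundamental solution of $L$. Then
$$0\le G(x,y)-G_0(x-y)\le Ce^{-\operatorname{dist}(y,\partial D)}, \tag{A.1}$$
where the upper bound holds when $\operatorname{dist}(y,\partial D)\ge1$.

Indeed, the difference is symmetric and is annihilated by $L$ in each variable. Its Neumann data are nonnegative by convexity, so it is nonnegative, and its integral is at most $1$. The upper bound follows from the mean value formula $\int_{B_r(y)}h=2\pi rI_1(r)h(y)$ for solutions of $Lh=0$.

*Circular means.* Let $u\ge0$ be lower semicontinuous, with $Lu=Q\mu\ge0$, and let $m(x,r)$ be its mean on $\partial B_r(x)$. Then $m(x,r)\le I_0(r)u(x)$. Jensen's formula reads
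$$m(x,r)=u(x)+\int_0^r\frac{(\Delta u)(B_s(x))}{2\pi s}\,ds.$$
Consequently, if $u(x)\le1$ and $r\le1$,
$$m(x,r)\le1-\frac Q{2\pi}\int_0^r\frac{\mu(B_s(x))}s\,ds+Cr^2. \tag{A.2}$$

For such functions on domains exhausting the plane, the mean value inequality turns an $L^1$ bound on one ball into an $L^1$ bound on every ball. The measures $Lu$ are then locally bounded, which gives compactness in $L^1_{\rm loc}$.

*The half-plane.* Let $x^*$ be the reflection of $x$ across $\{x_2=0\}$. The Dirichlet Green function of either half-plane $H$ is $G_H(x,y)=G_0(x-y)-G_0(x^*-y)$. Since $-K_0'(r)\gtrsim1/r$ on $(0,1]$, for $x,y\in H\cap\overline B_{1/2}$ we have
$$G_H(x,y)\gtrsim\log\frac{|x^*-y|}{|x-y|}\ge\frac{2x_2y_2}{|x^*-y|^2}. \tag{A.3}$$

## Appendix B. Relaxation of the path optimization problem

This appendix proves Lemma 2.1.

By (A.1), the kernel $G$ is bounded below by some $\eta>0$. Hence $J(c)\ge|D\setminus\Omega|(\eta QT-1)_+^2$, and the durations of a minimizing sequence are bounded. The Arzelà–Ascoli theorem gives a convergent subsequence. Its occupation measures converge weakly, so its temperatures converge in $L^2$, and the limit is a minimizer.

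To identify the minimum with $J_*$, we approximate any $\mu_c$ weakly by length measures of arcs. We first contract $c$ slightly towards a point of $D$. On each interval of a fine subdivision of $[0,T]$, we replace it by two segments with the same endpoints, whose total length is the time step. After a small perturbation of the vertices, the only self-intersections are finitely many transversal double points.

At such a point, reversing the loop turns the crossing into two opposite corners. Cutting these corners removes the double point and creates no other. We repeat this operation and finally round all corners, which produces an arc. Each of these steps changes the measure arbitrarily little in the weak topology. This proves (i).

For (ii), write $\mu=\rho\,\mu_c$ with $\rho\ge1$, and reparametrize $c$ by the new time $\int_0^t\rho(c(s))\,ds$. ∎
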